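\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\sbr}[1]{\left[#1\right]}
\newcommand{\cbr}[1]{\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}

\title[Moments and tails of exit times from convex domains]{Moments and tails of exit times of Brownian motion from convex domains and iterated Gaussian integrals}
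\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We obtain two-sided estimates of the tails and moments of the exit time of Brownian motion from any open convex set. The constants do not depend on the set, the starting point or the dimension. The two bounds differ only by a rescaling of time and are expressed through Dirichlet eigenvalues of the Ornstein--Uhlenbeck operator. We then determine these eigenvalues, up to universal factors and a dilation of the set, by a finite-dimensional optimisation of iterated Gaussian integrals. For symmetric convex sets and Brownian motion starting from the centre, this gives a formula for the tails and moments which involves no eigenvalues. We evaluate the moments in closed form for ellipsoids and, more generally, for weighted $\ell_q$ balls with $1\le q\le2$.
\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Brownian motion, exit times, convex domains, moments, tails. \\
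\textbf{MSC 2020 Classification:} 60J65, 60G40, 60E15, 35P15, 52A23.

\section{Introduction}\label{sec:intro}

Let $B_t$, $t\ge0$, be a standard Brownian motion in $\R^d$, starting from $x$ under $\P_x$, and let $D\ne\R^d$ be an open convex set containing $x$. We assume neither that $D$ is bounded nor that its boundary is smooth. We study the exit time
\[
\tau^D:=\inf\cbr{t\ge0:B_t\notin D}.
\]
Our aim is to estimate its tails and its moments $\Vert\tau^D\Vert_p=(\E_x(\tau^D)^p)^{1/p}$ from both sides with \emph{universal} constants, that is, constants independent of $d$, $D$, $x$ and $p$. We write $a\sim b$ if $a/b$ lies between two positive universal constants.

When $D$ is a ball, $\tau^D$ is a hitting time of a Bessel process. Series for its law were found by Ciesielski and Taylor \cite{CT} and by Kent \cite{Kent}, who also represented it as a sum of independent variables. Bednorz and \L ochowski \cite{BL} combined this representation with the inequalities of Gluskin and Kwapie\'n \cite{GK}. They obtained universal estimates of the moments, and estimates of the right tails which are exact up to universal factors and a universal rescaling of time. They treated other regions by comparison with an inscribed and a circumscribed ball. In high dimensions this comparison is far from exact: for a cube the squares of the two radii differ by the factor $d$.

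For other domains much is known if one lets $t\to\infty$ or allows the constants to depend on the domain. We mention the asymptotics for cones \cite{DeB} and for parabolic regions \cite{BDS,Li}, and the heat kernel estimates in inner uniform domains \cite{LSC}. The moments, maximised over $x$, may also be compared with the first Dirichlet eigenvalue $\lambda_1(D)$ of $-\Delta$, see \cite{Vogt,BMW}. Already for the mean exit time from a ball this costs a factor of order $d$.

Dimension-free results on $\lambda_1(D)$ itself are very recent. Colbrook and Stepaniants \cite{CS} proved the affine reverse Faber--Krahn inequality. Brazitikos \cite[Theorem 5.7]{Bra}, using the solution of the Kannan--Lov\'asz--Simonovits conjecture, proved that $\lambda_1(D)\le C\operatorname{tr}\Sigma^{-1}$ whenever a convex body $D$ carries a log-concave law with covariance $\Sigma$. Together with the Cram\'er--Rao inequality and the log-concavity of the ground state, this identifies $\lambda_1(D)$, up to a universal factor, with an infimum over log-concave laws. These results describe the rate of decay of the tails at infinity. To our knowledge, no universal estimates of the whole law of $\tau^D$ were known for general convex sets.

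To describe our results, let $\gamma$ be the standard Gaussian measure on $\R^d$. For an open set $K$ let $\T(K)$ be the family of all $\phi\in C_c^\infty(K)$ with $\int\phi^2\dd\gamma=1$, and put
\begin{equation}\label{eq:Lambda}
\En(\phi):=\int|\nabla\phi|^2\dd\gamma,\qquad \Lambda(K):=\inf_{\phi\in\T(K)}\En(\phi).
\end{equation}
Thus $\Lambda(K)$ is the first Dirichlet eigenvalue in $K$ of $-L$, where $L=\Delta-z\cdot\nabla$ is the Ornstein--Uhlenbeck operator. Define
\begin{equation}\label{eq:H}
H_x(t):=\int_0^t\Lambda\rbr{\frac{D-x}{\sqrt s}}\frac{\dd s}{2s}.
\end{equation}
Our first result (Theorem \ref{thm:tails}) says that for every open convex $D$, every $x\in D$ and every $t>0$,
\begin{equation}\label{eq:intro1}
\exp\rbr{-H_x(e^{10}t)}\le\P_x\rbr{\tau^D>t}\le\exp\rbr{-H_x(t)}.
\end{equation}
This determines all quantiles and all moments of $\tau^D$ up to the factor $e^{10}$. It matters that no constant multiplies $H_x$. Near the boundary, or in a cone, the tails decay polynomially, and such a constant would change the exponent. The upper bound in \eqref{eq:intro1} is a classical $L^2$ estimate in the spirit of Carleman's method; the new part is the lower bound. The same argument applies to the Brownian bridge. It gives estimates of the Dirichlet heat kernel of every convex domain in which the Gaussian factor is exact and only the boundary factor is rescaled (Corollary \ref{cor:kernel}).

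Our second result (Theorem \ref{thm:eigen}) replaces the eigenvalue problem by integrals. By a \emph{frame} $F$ we mean an orthonormal basis $e_1,\ldots,e_d$ together with weights $1\le m_1\le\ldots\le m_d$. Let $z_1,\ldots,z_d$ be the coordinates in this basis and let $g$ be a standard normal variable. Starting from $f_d=\mathbf 1_K$, we integrate the coordinates out one at a time:
\begin{equation}\label{eq:recursion}
f_{i-1}(z_1,\ldots,z_{i-1}):=\rbr{\E f_i\rbr{z_1,\ldots,z_{i-1},\frac{g}{\sqrt{m_i}}}^{1/m_i}}^{m_i},\qquad \Gamma_F(K):=f_0.
\end{equation}
If all the weights equal $1$, then $\Gamma_F(K)=\gamma(K)$. Recursions of this type are familiar from the Parisi formula \cite{TalP}. Put
\begin{equation}\label{eq:Psi}
\Psi(K):=\sup_F\inf_{b\in\R^d}\cbr{\frac{|b|^2}2-\ln\Gamma_F(K-b)}.
\end{equation}
We prove that every nonempty open convex $K$ satisfies
\begin{equation}\label{eq:intro2}
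\frac1{441}\Lambda(3K)\le\Psi(K)\le4\Lambda(K).
\end{equation}
The proof uses only classical Gaussian inequalities.

For general convex $D$ and $x\in D$, \eqref{eq:intro1} and \eqref{eq:intro2} express the logarithm of the tail through the integrals \eqref{eq:recursion}, up to universal factors and a rescaling of time. If $D=-D$ and $x=0$, the rescaling alone is enough. With $\Gamma^D(t):=\inf_F\Gamma_F(D/\sqrt t)$ we then have (Theorem \ref{thm:sym}), for all $t>0$ and $p\ge1$,
\[
\Gamma^D(e^{18}t)\le\P_0\rbr{\tau^D>t}\le\Gamma^D(t/9),\qquad
\Vert\tau^D\Vert_p\sim\sup\cbr{t:\Gamma^D(t)\ge e^{-p}}.
\]
For example, for the ellipsoid $D=\cbr{z:\sum a_i^2z_i^2<1}$ with $a_1\ge\ldots\ge a_d>0$, for $x=0$ and $p=1,2,\ldots$, we get
\[
\Vert\tau^D\Vert_p\sim\Big(\frac1p\Big(\sum_{i\le p}a_i\Big)^2+\sum_{i>p}a_i^2\Big)^{-1}.
\]
For equal $a_i$ this is \cite[Theorem 2.10]{BL} in the case of integer dimension and starting point $0$. We do not treat central moments, which for the ball are also estimated in \cite{BL}, and we have not tried to optimise the constants.

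Section \ref{sec:tails} contains the proof of \eqref{eq:intro1} and the application to heat kernels. Section \ref{sec:eigen} contains the proof of \eqref{eq:intro2}. In Section \ref{sec:sym} we combine the two results for symmetric sets and apply them to weighted $\ell_q$ balls and to Wiener processes in Banach spaces.

\section{Estimates of tails of exit times $\tau^D$ from convex domains}\label{sec:tails}

In this section we pass from Brownian motion in a fixed set to the Ornstein--Uhlenbeck process in a moving one. The upper bound then follows from the Markov property. For the lower bound we must control the cost of moving from one set to the next, and this is where convexity is essential.

\subsection{Logarithmic time change and an upper bound for the tails}\label{subsec:upper}

Let $U_u$, $u\in\R$, be the stationary Ornstein--Uhlenbeck process with generator $L$. It is the centred Gaussian process with covariance $e^{-|u-v|}I$. For $h>0$ and open sets $K_k$, $k\in\mathbb Z$, consider the event
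\[
A_h:=\cbr{U_u\in K_k\text{ for all }k\in\mathbb Z\text{ and }u\in[kh,(k+1)h]}.
\]
Let $P^K_h$ be the transition operator of $U$ killed on leaving an open set $K$. Its Dirichlet form is the closure of $\En$ on $C_c^\infty(K)$, see \cite[Section 4.4]{FOT}, so its norm on $L^2(\gamma)$ is $e^{-h\Lambda(K)}$. For integers $a<b$ we have $\P(A_h)\le\int P_h^{K_a}\cdots P_h^{K_b}1\dd\gamma$. Hence
\begin{equation}\label{eq:OUupper}
\P(A_h)\le\exp\Big(-h\sum_{k\in\mathbb Z}\Lambda(K_k)\Big).
\end{equation}

Now fix $t>0$ and let $K=(D-x)/\sqrt t$. The process $e^u(B_{te^{-2u}}-x)/\sqrt t$ has the law of $U$. Substituting $s=te^{-2u}$ in \eqref{eq:H}, we get
\begin{equation}\label{eq:timechange}
\P_x\rbr{\tau^D>t}=\P\rbr{U_u\in e^uK\text{ for all }u\ge0},\qquad H_x(t)=\int_0^\infty\Lambda(e^uK)\dd u.
\end{equation}
Since $K$ is convex and contains $0$, the sets $e^uK$ increase with $u$, and $\Lambda(e^uK)$ is nonincreasing. Apply \eqref{eq:OUupper} with $K_k=e^{(k+1)h}K$ for $k\ge0$ and $K_k=\R^d$ for $k<0$. It bounds the probability in \eqref{eq:timechange} by $\exp(-\int_h^\infty\Lambda(e^uK)\dd u)$. Letting $h\to0$ gives
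\begin{equation}\label{eq:upper}
\P_x\rbr{\tau^D>t}\le\exp\rbr{-H_x(t)}.
\end{equation}

\subsection{Reverse hypercontractivity technique and a lower bound for the tails}

Let $\Ent(\nu|\mu)=\int\ln\frac{\mathrm d\nu}{\mathrm d\mu}\dd\nu$ denote the relative entropy of probability measures. We will often use the entropy inequality
\begin{equation}\label{eq:entropy}
\int v\dd\nu\le\Ent(\nu|\mu)+\ln\int e^v\dd\mu,
\end{equation}
which is an equality when $\nu$ is proportional to $e^v\mu$. We will also use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, see \cite{BrL}.

Next, let $\mu=e^{-W}\mathrm dz$ be a probability measure with $W$ smooth and $\nabla^2W\ge I$. Let $Q_u$ be the Markov semigroup generated by $\Delta-\nabla W\cdot\nabla$. The logarithmic Sobolev inequality of Gross and Bakry--\'Emery \cite[Corollary 5.7.2]{BGL} states that
\begin{equation}\label{eq:LS}
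\Ent(v^2\mu|\mu)\le2\int|\nabla v|^2\dd\mu\qquad\text{if }\int v^2\dd\mu=1.
\end{equation}
It implies reverse hypercontractivity, a property discovered by Borell \cite{Bor}, see \cite[Section 5.2]{BGL}: for every $w>0$,
\begin{equation}\label{eq:RH}
\Big(\int(Q_hw)^q\dd\mu\Big)^{1/q}\ge\Big(\int w^p\dd\mu\Big)^{1/p}\qquad\text{if }q<0<p<1,\quad1-q=e^{2h}(1-p).
\end{equation}
Let us recall why. Put $r=1-e^{2u}(1-p)$ and $v^2=(Q_uw)^r/\int(Q_uw)^r\dd\mu$. If $w$ and $1/w$ are bounded, the derivative in $u$ of $r^{-1}\ln\int(Q_uw)^r\dd\mu$ equals
\[
\frac{2(1-r)}{r^2}\Big(2\int|\nabla v|^2\dd\mu-\Ent(v^2\mu|\mu)\Big)\ge0.
\]
The general case follows by monotone approximation.

\subsubsection{Auxiliary lemmas}

For $V\ge0$ let
\[
P^V_uf(z):=\E\Big[f(U_u)\exp\Big(-\int_0^uV(U_s)\dd s\Big)\,\Big|\,U_0=z\Big].
\]
For a bounded, positive, continuous $f$ and $\phi\in\T(\R^d)$ let
\[
S(f,\phi):=\int\phi^2\ln f\dd\gamma-\frac12\Ent(\phi^2\gamma|\gamma).
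\]
The next lemma shows how $S$ changes under $P^V_h$. The way in which its proof combines \eqref{eq:entropy} and \eqref{eq:RH} is known from entropic transport inequalities, see \cite{CR}. Here it is applied to a ground state, with a time step so long that the ground state disappears from the conclusion.

\begin{lemma}\label{lem:step}
Let $h=5/2$ and $\phi_0,\phi_1\in\T(\R^d)$. Let $V\ge0$ be a smooth, convex, Lipschitz function which vanishes on the supports of $\phi_0$ and $\phi_1$. Then for every bounded, positive, continuous $f$,
\[
S(P^V_hf,\phi_1)\ge S(f,\phi_0)-\frac h2\rbr{\En(\phi_0)+\En(\phi_1)}.
\]
\end{lemma}

\begin{proof}
The operator $-L+V$ on $L^2(\gamma)$ has compact resolvent and its semigroup improves positivity. So its lowest eigenvalue $\lambda$ is simple and has a smooth eigenfunction $\psi>0$, which we normalise by $\int\psi^2\dd\gamma=1$.

As in \cite{BrL}, $\psi$ is log-concave. Indeed, given $U_0=z$, the process $U_s-e^{-s}z$ is Gaussian and its law does not depend on $z$. Approximating the time integral by Riemann sums and using Pr\'ekopa's theorem, we see that $P^V_u1$ is log-concave. As $u\to\infty$, $e^{\lambda u}P^V_u1$ converges in $L^2(\gamma)$ to a positive multiple of $\psi$, which proves the claim. The same representation of $U$ shows that $P^V_hf$ is bounded, positive and continuous.

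Consequently $\mu:=\psi^2\gamma$ satisfies \eqref{eq:LS} and \eqref{eq:RH}, and its semigroup is
\[
Q_uw=e^{\lambda u}\psi^{-1}P^V_u(\psi w).
\]
For $i=0,1$ put $\nu_i=\phi_i^2\gamma$ and $\theta_i=\Ent(\nu_i|\mu)$. Integrating by parts and using $L\psi=(V-\lambda)\psi$, we get
\[
\int|\nabla(\phi_i/\psi)|^2\dd\mu=\int\rbr{|\nabla\phi_i|^2+(V-\lambda)\phi_i^2}\dd\gamma=\En(\phi_i)-\lambda.
\]
Therefore, by \eqref{eq:LS},
\begin{equation}\label{eq:theta}
0\le\theta_i\le2\rbr{\En(\phi_i)-\lambda}.
\end{equation}

Let $w=f/\psi$. Since $\theta_i=\Ent(\nu_i|\gamma)-2\int\ln\psi\dd\nu_i$, we have
\[
S(f,\phi_0)=\int\ln w\dd\nu_0-\frac{\theta_0}2,\qquad
S(P_h^Vf,\phi_1)=\int\ln Q_hw\dd\nu_1-h\lambda-\frac{\theta_1}2.
\]
Take $p=1-e^{-h}$ and $q=1-e^h$. We use \eqref{eq:entropy} with $v=q\ln Q_hw$, then \eqref{eq:RH}, and then \eqref{eq:entropy} with $v=p\ln w$:
\[
\int\ln Q_hw\dd\nu_1+\frac{\theta_1}{|q|}\ge\frac1q\ln\int(Q_hw)^q\dd\mu\ge\frac1p\ln\int w^p\dd\mu\ge\int\ln w\dd\nu_0-\frac{\theta_0}p.
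\]
For our choice of exponents,
\[
\frac1p-\frac12=\frac1{|q|}+\frac12=\frac12\coth\frac h2\le\frac h4,
\]
because $\coth(5/4)<1.18$. Hence
\[
S(P_h^Vf,\phi_1)\ge S(f,\phi_0)-h\lambda-\frac h4(\theta_0+\theta_1).
\]
When we insert \eqref{eq:theta}, the terms containing $\lambda$ cancel and the lemma follows.
\end{proof}

We can now reverse \eqref{eq:OUupper}.

\begin{proposition}\label{prop:OU}
Let $h=5/2$ and let the sets $K_k$, $k\in\mathbb Z$, be open and convex. Then
\[
\P(A_h)\ge\exp\Big(-h\sum_{k\in\mathbb Z}\Lambda(K_{k-1}\cap K_k)\Big).
\]
\end{proposition}

\begin{proof}
We may assume that all the intersections are nonempty. Fix integers $a<b$ and functions $\phi_k\in\T(K_{k-1}\cap K_k)$, $a\le k\le b$. For $a\le k<b$ let $C_k$ be the convex hull of $\supp\phi_k\cup\supp\phi_{k+1}$. It is a compact subset of $K_k$.

Choose a smooth, convex, Lipschitz function $V_k\ge0$ whose zero set is $C_k$. For instance, let $(n_j)$ be dense in the unit sphere and put
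\[
V_k(z)=\sum_j2^{-j}\vartheta\Big(z\cdot n_j-\max_{y\in C_k}y\cdot n_j\Big),
\]
where $\vartheta\ge0$ is smooth and convex, has bounded derivatives of all positive orders, and vanishes exactly on $(-\infty,0]$.

For $N\ge1$ put $f_b=1$ and $f_k=P_h^{NV_k}f_{k+1}$, $a\le k<b$. By \eqref{eq:entropy} and \eqref{eq:LS} for the measure $\gamma$,
\[
\ln\int f_a\dd\gamma\ge S(f_a,\phi_a)-\En(\phi_a),\qquad S(f_b,\phi_b)\ge-\En(\phi_b).
\]
By Lemma \ref{lem:step},
\[
S(f_k,\phi_k)\ge S(f_{k+1},\phi_{k+1})-\frac h2\rbr{\En(\phi_k)+\En(\phi_{k+1})}.
\]
We add these inequalities and use $1\le h/2$ to get
\[
\E\exp\Big(-N\sum_{k=a}^{b-1}\int_{kh}^{(k+1)h}V_k(U_u)\dd u\Big)=\int f_a\dd\gamma\ge\exp\Big(-h\sum_{k=a}^b\En(\phi_k)\Big).
\]
As $N\to\infty$, the left side tends to the probability that $U_u\in C_k$ for all $a\le k<b$ and $u\in[kh,(k+1)h]$. This probability can only increase when $C_k$ is replaced by $K_k$. It remains to optimise over the $\phi_k$ and to let $a\to-\infty$, $b\to\infty$.
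\end{proof}

\subsubsection{Application to exit times}

\begin{theorem}\label{thm:tails}
Let $D\ne\R^d$ be an open convex subset of $\R^d$, let $x\in D$ and let $H_x$ be given by \eqref{eq:H}. For every $t>0$,
\[
H_x(t)\le-\ln\P_x\rbr{\tau^D>t}\le H_x(t)+5\Lambda\rbr{\frac{D-x}{\sqrt t}}\le H_x(e^{10}t).
\]
Consequently, for every $p>0$,
\[
e^{-10}M_p\le\Vert\tau^D\Vert_p\le M_p,\qquad\text{where }M_p:=\Big(\int_0^\infty pt^{p-1}e^{-H_x(t)}\dd t\Big)^{1/p}\in(0,\infty].
\]
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:upper}. For the second, let $K=(D-x)/\sqrt t$ and $h=5/2$. Take $K_k=e^{kh}K$ for $k\ge0$ and $K_k=\R^d$ for $k<0$. Then $A_h$ is contained in the event in \eqref{eq:timechange}. Since $\Lambda(\R^d)=0$, Proposition \ref{prop:OU} and the monotonicity of $\Lambda(e^uK)$ give
\begin{align*}
-\ln\P_x\rbr{\tau^D>t}&\le2h\Lambda(K)+h\sum_{k\ge1}\Lambda(e^{kh}K)\le5\Lambda(K)+\int_0^\infty\Lambda(e^uK)\dd u\\
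&\le\int_{-5}^\infty\Lambda(e^uK)\dd u=H_x(e^{10}t).
\end{align*}
The estimate of the moments follows by integrating the tails.
\end{proof}

\begin{remark}
Equivalently, there is a coupling in which $e^{-10}\sigma\le\tau^D\le\sigma$, where $\sigma$ has the hazard rate $\Lambda((D-x)/\sqrt t)/(2t)$. So the theorem also covers left tails and negative moments.
\end{remark}

\subsection{Application to the Dirichlet heat kernel}

Let $k(t,x,y)=(2\pi t)^{-d/2}e^{-|x-y|^2/(2t)}$, and let $k_D(t,x,y)$ be the transition density of Brownian motion killed on leaving $D$. Two-sided estimates of $k_D$ with the exact Gaussian factor were obtained for the ball in \cite{MS}, for classes of smooth convex domains in \cite{Ser}, and for Weyl chambers of type $A$ in \cite{GS}. Those estimates are given by elementary functions and need no rescaling of time, but their constants depend on the domain. For all convex domains we have the following.

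\begin{corollary}\label{cor:kernel}
Let $D\subset\R^d$ be open and convex, let $x,y\in D$, and put
\[
H_{x,y}(t):=\int_0^1\Lambda\rbr{\frac{D-(1-s)x-sy}{\sqrt{ts(1-s)}}}\frac{\dd s}{2s(1-s)}.
\]
Then for every $t>0$,
\[
\exp\rbr{-H_{x,y}(e^8t)}\le\frac{k_D(t,x,y)}{k(t,x,y)}\le\exp\rbr{-H_{x,y}(t)}.
\]
\end{corollary}

\begin{proof}
Let $\beta$ be a standard Brownian bridge on $[0,1]$. The ratio $k_D/k$ is the probability that $(1-s)x+sy+\sqrt t\beta_s\in D$ for all $s\in(0,1)$. In the variable $u$ given by $e^{2u}=s/(1-s)$, the process $\beta_s/\sqrt{s(1-s)}$ has the law of $U$. By convexity, the set appearing in $H_{x,y}(t)$ equals
\[
D_u:=t^{-1/2}\rbr{e^{-u}(D-x)+e^u(D-y)}.
\]
Thus $k_D/k=\P(U_u\in D_u\text{ for all }u\in\R)$ and $H_{x,y}(t)=\int_\R\Lambda(D_u)\dd u$. The integrand is upper semicontinuous, hence measurable. Since $D-x$ and $D-y$ contain $0$, the function $H_{x,y}$ is nondecreasing and $D_v\subset e^{|u-v|}D_u$ for all $u,v$.

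For the lower bound take $h=5/2$ and $K_j=e^{-h/2}D_{(j+1/2)h}$. Then $K_j\subset D_u$ for $u\in[jh,(j+1)h]$, and $K_{j-1}\cap K_j\supset e^{-3h/2}D_u$ for $|u-jh|\le h/2$. Proposition \ref{prop:OU} gives
\[
-\ln(k_D/k)\le\int_\R\Lambda(e^{-3h/2}D_u)\dd u=H_{x,y}(e^{3h}t)\le H_{x,y}(e^8t).
\]

For the upper bound take any $h>0$ and $K_j=e^{h/2}D_{(j+1/2)h}$. Then $D_u\subset K_j\subset e^hD_u$ for $u\in[jh,(j+1)h]$, and \eqref{eq:OUupper} gives $k_D/k\le\exp(-H_{x,y}(e^{-2h}t))$. Replace $t$ by $e^{2h}t$ and let $h\to0$, using the continuity of $k_D$ in time.
\end{proof}

\section{Universal estimates of the eigenvalue $\Lambda(K)$}\label{sec:eigen}

In this section $K$ is a nonempty open convex set, and we compare $\Lambda(K)$ with the quantity $\Psi(K)$ defined in \eqref{eq:Psi}. We first interpret $-\ln\Gamma_F(K)$ as a minimal weighted entropy. The lower bound for $\Lambda$ then comes from the logarithmic Sobolev inequality, and the upper bound from a triangular transport map. Throughout, $G$ is a standard Gaussian vector in $\R^d$, and coordinates refer to the basis of the frame under consideration.

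\subsection{An auxiliary lemma}

For a frame $F$ and a random vector $X$ let
\[
\mathcal H_i(X):=\E\Ent\rbr{\mathrm{Law}(X_i\,|\,X_1,\ldots,X_{i-1})\,\big|\,N(0,1/m_i)}.
\]
We need the one-dimensional case of Talagrand's inequality \cite{TalT}: if a nondecreasing function $T$ maps the standard normal variable $g$ to a variable with law $\nu$, then for every $m>0$,
\begin{equation}\label{eq:Tal}
\E\rbr{T(g)-g/\sqrt m}^2\le\frac2m\Ent\rbr{\nu\,|\,N(0,1/m)}.
\end{equation}
Part (b) below is a weighted form of Talagrand's tensorisation argument. Note that $\Gamma_F(K)>0$, because $K$ contains a box.

\begin{lemma}\label{lem:gibbs}
Let $F$ be a frame.
\begin{enumerate}
\item[(a)] If $X\in K$ almost surely, then $-\ln\Gamma_F(K)\le\sum_im_i\mathcal H_i(X)$.
\item[(b)] There is a Borel map $T:\R^d\to\R^d$ with $T(G)\in K$ almost surely, such that $T_i(z)=z_i/\sqrt{m_i}+\delta_i(z)$, where $\delta_i$ depends only on $z_1,\ldots,z_i$ and
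\[
\sum_im_i^2\,\E\delta_i(G)^2\le-2\ln\Gamma_F(K).
\]
\item[(c)] The function $b\mapsto-\ln\Gamma_F(K-b)$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_i=-\ln f_i\in[0,\infty]$, with $f_i$ as in \eqref{eq:recursion}. Apply \eqref{eq:entropy} to the function $-v_i/m_i$, conditionally on $X_1,\ldots,X_{i-1}$. This gives
\begin{equation}\label{eq:gibbs}
\E v_{i-1}(X_1,\ldots,X_{i-1})\le m_i\mathcal H_i(X)+\E v_i(X_1,\ldots,X_i).
\end{equation}
Since $v_d=0$ on $K$, part (a) follows.

For (b), construct $X$ coordinate by coordinate, giving $X_i$ the conditional density $(f_i/f_{i-1})^{1/m_i}$ with respect to $N(0,1/m_i)$. By induction $f_i(X_1,\ldots,X_i)>0$ almost surely, so the construction makes sense and $X\in K$. For this $X$ we have equality in \eqref{eq:gibbs}, hence $\sum_im_i\mathcal H_i(X)=-\ln\Gamma_F(K)$. Realise $X$ as $T(G)$, where $T$ is the Knothe map: for fixed $z_1,\ldots,z_{i-1}$, the function $z_i\mapsto T_i(z)$ is nondecreasing and carries $N(0,1)$ to the required conditional law. By \eqref{eq:Tal}, $m_i\E\delta_i(G)^2\le2\mathcal H_i(X)$. Multiplying by $m_i$ and summing proves (b).

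For (c), the function $(z,b)\mapsto\mathbf 1_K(z+b)$ is log-concave. By Pr\'ekopa's theorem, each step of \eqref{eq:recursion} preserves joint log-concavity in $b$ and the remaining coordinates.
\end{proof}

\subsection{Logarithmic Sobolev technique and a lower bound for $\Lambda(K)$}

Fix a frame $F$ and $\phi\in\T(K)$, and let $M=\operatorname{diag}(m_i)$. For $b\in\R^d$ let $\gamma_b=N(b,M^{-1})$ and $w(b)=\int\phi^2\dd\gamma_b$. Let $X$ have the law $\phi^2\gamma_b/w(b)$.

Let $\Phi_i(z_1,\ldots,z_i)$ be the $L^2$ norm of $\phi$ in the variables $z_{i+1},\ldots,z_d$, taken with respect to the corresponding marginal of $\gamma_b$. The conditional density of $X_i$ with respect to $N(b_i,1/m_i)$ is $\Phi_i^2/\Phi_{i-1}^2$. The function $\Phi_i$ is Lipschitz, and $|\partial_i\Phi_i|$ is at most the same $L^2$ norm of $\partial_i\phi$. So the one-dimensional Gaussian case of \eqref{eq:LS}, rescaled to variance $1/m_i$, gives
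\[
m_i\mathcal H_i(X-b)\le\frac2{w(b)}\int(\partial_i\Phi_i)^2\dd\gamma_b\le\frac2{w(b)}\int(\partial_i\phi)^2\dd\gamma_b.
\]
By Lemma \ref{lem:gibbs}(a),
\begin{equation}\label{eq:fixedb}
-w(b)\ln\Gamma_F(K-b)\le2\int|\nabla\phi|^2\dd\gamma_b.
\end{equation}

Now let $b$ be random, with law $N(0,I-M^{-1})$, and independent of $G$. Then $Z=b+M^{-1/2}G$ has the law $\gamma$, so $\E w(b)=1$. Put $\bar b=\E\,b\,w(b)$. We take expectations in \eqref{eq:fixedb} and use Lemma \ref{lem:gibbs}(c) with Jensen's inequality to get
\[
-\ln\Gamma_F(K-\bar b)\le2\En(\phi).
\]
Since $\E(b\,|\,Z)=(I-M^{-1})Z$, integration by parts gives
\[
\bar b=\E\,b\,\phi(Z)^2=(I-M^{-1})\int z\phi^2\dd\gamma=2(I-M^{-1})\int\phi\nabla\phi\dd\gamma.
\]
Thus $|\bar b|^2/2\le2\En(\phi)$. As $F$ and $\phi$ were arbitrary, we obtain
\begin{equation}\label{eq:Psiupper}
\Psi(K)\le4\Lambda(K).
\end{equation}

\subsection{Triangular transport technique and an upper bound for $\Lambda(3K)$}

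Given a test function for $3K$, we will construct another one whose gradient is smaller by half, up to an error controlled by $\Psi(K)$. A related self-bounding step, in which a measure is convolved with a ground state, appears in \cite[Section 6]{CS}. In our argument the Fisher information matrix of the given test function selects the frame.

\begin{proposition}\label{prop:halving}
For every $\phi\in\T(3K)$,
\[
2\sqrt{\Lambda(3K)}\le\sqrt{\En(\phi)}+21\sqrt{\Psi(K)}.
\]
\end{proposition}

\begin{proof}
\emph{Choice of the frame.} Let $Y$ have the law $\phi^2\gamma$ and be independent of $G$. Put $\xi=2\nabla\phi(Y)/\phi(Y)$ and $\eta=Y-\xi$. For smooth $\chi$, integration by parts gives
\begin{equation}\label{eq:IBPY}
\E\,\partial_i\chi(Y)=\E\,\eta_i\chi(Y).
\end{equation}
Choose an orthonormal basis in which $\E\xi\xi^\top=\operatorname{diag}(\alpha_i)$ with $\alpha_1\le\ldots\le\alpha_d$. Then $\sum_i\alpha_i=4\En(\phi)$. By \eqref{eq:IBPY}, $\E\eta Y^\top=I$, so $\E\xi\xi^\top=\E YY^\top+\E\eta\eta^\top-2I$. Therefore
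\begin{equation}\label{eq:cov}
\E YY^\top\le\operatorname{diag}(\alpha_i+2),\qquad\E\eta\eta^\top\le\operatorname{diag}(\alpha_i+2).
\end{equation}
Let $F$ consist of this basis and the weights $m_i=\max(1,\alpha_i/12)$. Note that $\alpha_i+2\le14m_i$.

\emph{Construction of a new random vector.} Fix $b\in\R^d$ and put $\omega=|b|^2/2-\ln\Gamma_F(K-b)$. Let $T$ and $\delta_i$ be given by Lemma \ref{lem:gibbs}(b) for the set $K-b$, so that
\begin{equation}\label{eq:omega}
|b|^2+\sum_im_i^2\,\E\delta_i(G)^2\le2\omega.
\end{equation}
Let $\kappa=\sqrt{8/9}$ and $\rho=\kappa/2$. We smooth $T$ with the Mehler operator
\[
\mathcal Mv(z)=\E v\big(\rho z+\sqrt{1-\rho^2}\,G\big).
\]
The map $b+\mathcal MT$ is smooth and, by convexity, takes values in $K$. Define
\[
X:=2\rbr{b+\mathcal MT(G)}+\frac Y3.
\]
In coordinates,
\[
X_i=s_iG_i+R_i(G)+\frac{Y_i}3,\qquad\text{where }s_i=\frac\kappa{\sqrt{m_i}},\quad R_i=2b_i+2\mathcal M\delta_i.
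\]
The function $R_i$ depends only on $z_1,\ldots,z_i$. The operator $\mathcal M$ multiplies Hermite polynomials of degree $n$ by $\rho^n$, and $n\rho^{2n}\le1/4$ for all $n$. Together with \eqref{eq:omega} this gives
\begin{equation}\label{eq:R}
\E|\nabla R_i(G)|^2\le\E\delta_i(G)^2,\qquad\E|R(G)|^2\le8|b|^2+8\sum_i\E\delta_i(G)^2\le16\omega.
\end{equation}

The Lebesgue density of $X$ is an average of translates of the density of $Y/3$. So $X$ has the law $f\gamma$ with a smooth $f$, supported in the closed set $2\overline K+\frac13\supp\phi\subset3K$. Truncating and mollifying the locally Lipschitz function $\sqrt f$, we get
\begin{equation}\label{eq:testf}
4\Lambda(3K)\le\int_{\cbr{f>0}}\frac{|\nabla f|^2}f\dd\gamma.
\end{equation}

\emph{Integration by parts.} We will find a random vector $\zeta$ such that
\begin{equation}\label{eq:score}
\E\,\partial_j\chi(X)=\E(X_j-\zeta_j)\chi(X)\qquad\text{for all }j\text{ and }\chi\in C_c^\infty(\R^d).
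\end{equation}
This identity says that $(\nabla f/f)(X)=\E(\zeta\,|\,X)$. By \eqref{eq:testf} it will follow that
\begin{equation}\label{eq:zeta}
4\Lambda(3K)\le\E|\zeta|^2.
\end{equation}
Applying \eqref{eq:IBPY} conditionally on $G$, we get, for every $v\in L^2(\gamma)$,
\begin{equation}\label{eq:IBP1}
\frac13\E\,v(G)\partial_i\chi(X)=\E\,v(G)\eta_i\chi(X).
\end{equation}
Integration by parts in $G_j$ gives
\[
\E\,G_j\chi(X)=s_j\E\,\partial_j\chi(X)+\sum_{i\ge j}\E\,\partial_jR_i(G)\partial_i\chi(X).
\]
We rewrite the last sum by means of \eqref{eq:IBP1} and obtain
\begin{equation}\label{eq:IBP2}
s_j\E\,\partial_j\chi(X)=\E(G_j-N_j)\chi(X),\qquad\text{where }N_j:=3\sum_{i\ge j}\partial_jR_i(G)\eta_i.
\end{equation}

There are two cases. If $m_j=1$, then $s_j=\kappa$. We add $\kappa$ times \eqref{eq:IBP2} and $1/3$ times \eqref{eq:IBP1} with $v=1$, $i=j$. Since $\kappa^2+1/9=1$, we get \eqref{eq:score} with
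\[
\zeta_j=\zeta_j^0+R_j(G)+\kappa N_j,\qquad\zeta_j^0=\frac{\xi_j}3.
\]
Here $\E(\zeta_j^0)^2=\alpha_j/9$. If $m_j>1$, then $\alpha_j=12m_j>12$. We use \eqref{eq:IBP2} alone and get \eqref{eq:score} with
\[
\zeta_j=\zeta_j^0+R_j(G)+\frac{N_j}{s_j},\qquad\zeta_j^0=\rbr{s_j-\frac1{s_j}}G_j+\frac{Y_j}3.
\]
Here, by \eqref{eq:cov},
\[
\E(\zeta_j^0)^2\le\frac98m_j+\frac{\alpha_j+2}9\le\rbr{\frac3{32}+\frac7{54}}\alpha_j\le\frac{\alpha_j}4.
\]
Summing over both cases, we find
\begin{equation}\label{eq:main}
\E|\zeta^0|^2\le\frac14\sum_j\alpha_j=\En(\phi).
\end{equation}

\emph{The error term.} In both cases the coefficient of $N_j$ is at most $1/s_j$. By \eqref{eq:cov} and the independence of $G$ and $\eta$,
\[
\sum_j\frac{\E N_j^2}{s_j^2}\le\frac{81}8\sum_j\sum_{i\ge j}m_j(\alpha_i+2)\E(\partial_jR_i(G))^2.
\]
Only pairs with $j\le i$ occur, and for them $m_j(\alpha_i+2)\le14m_i^2$. This is the reason for using a triangular map and ordered weights. By \eqref{eq:R} and \eqref{eq:omega},
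\begin{equation}\label{eq:N}
\sum_j\frac{\E N_j^2}{s_j^2}\le\frac{81}8\cdot14\sum_im_i^2\,\E\delta_i(G)^2\le\frac{567}2\omega\le17^2\omega.
\end{equation}
From \eqref{eq:zeta}, \eqref{eq:main}, \eqref{eq:R}, \eqref{eq:N} and the triangle inequality in $L^2$ we get
\[
2\sqrt{\Lambda(3K)}\le\sqrt{\En(\phi)}+4\sqrt\omega+17\sqrt\omega.
\]
The frame does not depend on $b$, and the infimum of $\omega$ over $b$ is at most $\Psi(K)$.
\end{proof}

Since $\Lambda(3K)$ is finite, taking the infimum over $\phi$ in Proposition \ref{prop:halving} gives $\sqrt{\Lambda(3K)}\le21\sqrt{\Psi(K)}$. Together with \eqref{eq:Psiupper} this proves our second main result.

\begin{theorem}\label{thm:eigen}
For every $d$ and every nonempty open convex set $K\subset\R^d$,
\[
\frac1{441}\Lambda(3K)\le\Psi(K)\le4\Lambda(K).
\]
\end{theorem}

Inserting these bounds in Theorem \ref{thm:tails}, we obtain estimates which contain no eigenvalues.

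\begin{corollary}
Let $D\ne\R^d$ be open and convex, let $x\in D$, and put $J_x(t)=\int_0^t\Psi((D-x)/\sqrt s)\,s^{-1}\dd s$. For every $t>0$,
\[
\frac18J_x(t)\le-\ln\P_x\rbr{\tau^D>t}\le221\,J_x(9e^{10}t).
\]
\end{corollary}

\section{Estimates of moments and tails for symmetric domains}\label{sec:sym}

In this section $D=-D$ and $x=0$. A scaling property of the integrals \eqref{eq:recursion} then allows us to remove the shift $b$, the integral over time and the constant factors from the last corollary.

\subsection{Universal estimates of moments and tails of $\tau^D$}

Recall that $\Gamma^D(t)=\inf_F\Gamma_F(D/\sqrt t)$.

\begin{theorem}\label{thm:sym}
Let $D\ne\R^d$ be open and convex with $D=-D$, and let Brownian motion start from $0$. For every $t>0$,
\begin{equation}\label{eq:symtails}
\Gamma^D(e^{18}t)\le\P_0\rbr{\tau^D>t}\le\Gamma^D(t/9).
\end{equation}
For every $p\ge1$,
\begin{equation}\label{eq:symmom}
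e^{-19}t_p\le\Vert\tau^D\Vert_p\le18t_p,\qquad\text{where }t_p:=\sup\cbr{t>0:\Gamma^D(t)\ge e^{-p}}.
\end{equation}
If $D$ is also bounded, then
\begin{equation}\label{eq:lambda1}
\lambda_1(D)\sim\sup_{t>0}\frac{-\ln\Gamma^D(t)}t.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Theta(t)=-\ln\Gamma^D(t)$. If $K=-K$, the convex function in Lemma \ref{lem:gibbs}(c) is even, so the infimum in \eqref{eq:Psi} is attained at $b=0$. Hence $\Theta(t)=\Psi(D/\sqrt t)$.

For $r\ge1$ let $rF$ be the frame obtained from $F$ by multiplying all the weights by $r$. If the functions $f_i$ solve \eqref{eq:recursion} for $F$ and $K$, then the functions $f_i(\sqrt r\,\cdot)^r$ solve it for $rF$ and $K/\sqrt r$. Thus $\Gamma_{rF}(K/\sqrt r)=\Gamma_F(K)^r$, and
\begin{equation}\label{eq:scaling}
\Theta(rt)\ge r\Theta(t)\qquad\text{for }r\ge1.
\end{equation}
By Theorem \ref{thm:eigen} and \eqref{eq:scaling},
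\[
H_0(9t)\ge\int_t^{9t}\frac{\Theta(s)}{8s}\dd s\ge\Theta(t),\qquad
H_0(t)\le441\int_0^t\frac{\Theta(9s)}{2s}\dd s\le\frac{441}2\Theta(9t)\le\Theta(e^8t).
\]
Now \eqref{eq:symtails} follows from Theorem \ref{thm:tails}. It implies in particular that $0<t_p<\infty$.

If $t<t_p$, then $\P_0(\tau^D>e^{-18}t)\ge e^{-p}$, which gives the lower bound in \eqref{eq:symmom}. If $t>t_p$, then \eqref{eq:symtails} and \eqref{eq:scaling} give $\P_0(\tau^D>9rt)\le e^{-rp}$ for $r\ge1$. So $\tau^D$ is stochastically dominated by $9t(1+\theta/p)$, where $\theta$ is exponential with mean $1$. Since $\Vert\theta\Vert_p\le p$, the upper bound follows.

Finally, for bounded $D$ we have $-t^{-1}\ln\P_0(\tau^D>t)\to\lambda_1(D)/2$ as $t\to\infty$. Since $\Theta(t)/t$ is nondecreasing, \eqref{eq:symtails} implies \eqref{eq:lambda1}.
\end{proof}

\begin{remark}
Unequal weights are necessary. If all the weights equal $m$ and $s=t/m$, then $-t^{-1}\ln\Gamma_F(D/\sqrt t)=-s^{-1}\ln\gamma(D/\sqrt s)$. For the box $D=\prod_{i\le d}(-\sqrt i,\sqrt i)$ this equals
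\[
-\frac1s\sum_{i\le d}\ln\P(g^2<i/s)\le-\int_0^\infty\ln\P(g^2<u)\dd u<\infty,
\]
whereas $\lambda_1(D)=\frac{\pi^2}4\sum_{i\le d}1/i$ is unbounded in $d$.
\end{remark}

\subsection{Application to ellipsoids and weighted $\ell_q$ balls}

Any single frame bounds $t_p$ from above, and by \eqref{eq:Psiupper} any single test function bounds it from below. In the following case both can be written down.

\begin{corollary}
Let $1\le q\le2$, $1/r=1/q+1/2$, $a_1\ge\ldots\ge a_d>0$ and $D=\cbr{z\in\R^d:\sum_i|a_iz_i|^q<1}$. For Brownian motion starting from $0$ and for $p=1,2,\ldots$,
\[
\Vert\tau^D\Vert_p\sim w^{-2},\qquad\text{where }w:=\frac1{\sqrt p}\Big(\sum_{i\le p}a_i^r\Big)^{1/r}+\Big(\sum_{i>p}a_i^q\Big)^{1/q}
\]
and all sums are restricted to $i\le d$.
\end{corollary}

\begin{proof}
By \eqref{eq:symmom} it is enough to show that $t_p\sim w^{-2}$. We write $|\cdot|_q$ for the $\ell_q$ norm and note that $q-qr/2=r$.

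We start with the lower bound. Nonnegative Lipschitz functions vanishing outside a bounded open set may be used as test functions in \eqref{eq:Lambda}, after normalisation. The function $(1-|z|/s)_+$ shows that $\Lambda((-s,s))\le8/s^2$. For $i\le p$ define $s_i>0$ by $s_i^{-2}=pa_i^r/\sum_{j\le p}a_j^r$. Then
\[
\sum_{i\le p}s_i^{-2}=p,\qquad|(a_is_i)_{i\le p}|_q=\frac1{\sqrt p}\Big(\sum_{i\le p}a_i^r\Big)^{1/r}\le w.
\]
If $p<d$, consider on $\R^{d-p}$ the norm $n(z)=|(a_iz_i)_{i>p}|_q$. Its Lipschitz constant and its Gaussian mean are both at most $w$. So $(1-n/(2w))_+$ has Gaussian mean at least $1/2$ and gradient at most $1/2$, and hence $\Lambda(\cbr{n<2w})\le1$. The product of this set and the intervals $(-s_i,s_i)$ lies in $3wD$. Taking products of test functions, we get $\Lambda(3wD)\le8p+1\le9p$. By \eqref{eq:Psiupper}, $\Theta(1/(9w^2))\le36p$, and \eqref{eq:scaling} gives $t_p\ge1/(324w^2)$.

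For the upper bound let $t<t_p/8$, so that $\Theta(t)\le p/8$. Choose $\beta>0$ such that the numbers $c_i=a_i/\beta$ satisfy
\begin{equation}\label{eq:threshold}
\sum_i\min(c_i^q,c_i^r)=p.
\end{equation}
Give the $i$th coordinate vector the weight $m_i=\max(1,c_i^r)$. Listed in reverse order, these vectors form a frame. Put $W=\beta p^{1/q}$ and $1/q^*=1/q-1/2$. We claim that
\[
|(a_i/\sqrt{m_i})|_q=W,\qquad|(a_i/m_i)|_{q^*}\le\beta p^{1/q^*}=W/\sqrt p.
\]
The equality is \eqref{eq:threshold}. For $q<2$ the inequality follows from \eqref{eq:threshold}, since $(1-r)q^*=r$ and $q^*\ge q$. For $q=2$ it says only that $a_i/m_i\le\beta$.

Apply Lemma \ref{lem:gibbs}(b) to $D/\sqrt t$. We get $|(a_iT_i(G))|_q\le t^{-1/2}$ and $\sum_im_i^2\E\delta_i(G)^2\le p/4$. By the inequalities of Jensen and H\"older,
\[
\sqrt{\frac2\pi}\,W\le\E|(a_iG_i/\sqrt{m_i})|_q\le\frac1{\sqrt t}+|(a_i/m_i)|_{q^*}\,\E|(m_i\delta_i(G))|_2\le\frac1{\sqrt t}+\frac W2.
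\]
Thus $W\le4/\sqrt t$. By \eqref{eq:threshold} we have $c_i\le1$ for $i>p$, and also $\sum_{i>p}c_i^q\le p$ and $\sum_{i\le p}c_i^r\le2p$. Hence $w\le(2^{1/r}+1)W\le4W\le16/\sqrt t$. Letting $t\uparrow t_p/8$ gives $t_p\le2048/w^2$.
\end{proof}

For the Euclidean ball of radius $c$ the corollary reads $\Vert\tau^D\Vert_p\sim c^2(1/d+p/d^2)$, in agreement with \cite[Theorem 2.10]{BL}.

\subsection{Application to Wiener processes in Banach spaces}

Small deviations of Brownian motion with values in a Banach space were studied by de Acosta \cite{dA}. Since the constants in \eqref{eq:symtails} do not depend on the dimension, our estimates extend to this setting.

Let $W$ be a nonzero Wiener process in a separable Banach space. By the It\^o--Nisio theorem we may write $W_t=\sum_iB^i_tx_i$, where the $B^i$ are independent real Brownian motions, $x_1\ne0$, and the series converges almost surely, uniformly on $[0,1]$. Put
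\[
D_n=\Big\{z\in\R^n:\Big\Vert\sum_{i\le n}z_ix_i\Big\Vert<1\Big\},\qquad\Gamma^W(t)=\inf_n\Gamma^{D_n}(t).
\]

\begin{corollary}
For every $\varepsilon>0$,
\[
\Gamma^W\rbr{\frac{e^{20}}{\varepsilon^2}}\le\P\Big(\sup_{t\le1}\Vert W_t\Vert<\varepsilon\Big)\le\Gamma^W\rbr{\frac1{9\varepsilon^2}}.
\]
\end{corollary}

\begin{proof}
Let $Z=\sup_{t\le1}\Vert W_t\Vert$, and let $Z_n$ be the same supremum for the $n$th partial sum. By scaling, $\P(Z_n<\varepsilon)=\P_0(\tau^{D_n}>\varepsilon^{-2})$. Anderson's inequality gives $\P(Z<\varepsilon)\le\P(Z_n<\varepsilon)$ for every $n$. Since $Z_n\to Z$ almost surely, we also have $\P(Z<\varepsilon)\ge\limsup_n\P(Z_n<\varepsilon/e)$. Both bounds now follow from \eqref{eq:symtails}.
\end{proof}

\end{document}
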